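# Preordering with Values of Bounded Ratio Is Exponential Only in the Number of Unstable Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial optimality conditions speed up the exact solution of the NP-hard preordering problem by fixing variables. We ask what can be gained from *all* fixations that survive a perturbation of the input, including those that no efficient condition detects.

Suppose the absolute values lie in $[1,\kappa]$ for a constant $\kappa$, as in transitivity editing. Perturb the instance by multiplying each value by its own factor in $[1,100\kappa]$. Let $t$ be the largest Hamming distance between two preorders that are each optimal for some perturbation. Then $t$ is at most the number of *unstable* variables, those on which such preorders do not all agree.

We prove that every optimal solution of the canonical linear relaxation is within $\ell_1$-distance $100\kappa t$ of every optimal preorder. We also give a deterministic algorithm that lists all optimal preorders in time $2^{O(t)}$ times a polynomial. In contrast, fixing all stable variables is NP-hard already for values $\pm1$, and time $2^{o(t)}$ would contradict the exponential time hypothesis. For feedback arc set in tournaments and Kemeny aggregation, with $t$ defined analogously, we obtain time $2^{O(\sqrt t)}$ times a polynomial.

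## 1 Introduction

A reflexive and transitive relation is called a *preorder*. It groups elements into clusters and orders the clusters partially. In the preordering problem, each ordered pair $e$ of distinct elements has a value $c_e$, and a preorder of maximum total value is sought. The problem is NP-hard even for values $\pm1$, the case known as transitivity editing (Weller et al., 2012). Stein, Irmai and Andres (2026) fix some of its variables efficiently by means of partial optimality conditions. If $s$ variables remain, exhaustive search over $2^s$ assignments finishes the job. Their experiments range from instances where all variables are fixed to instances where none is. This raises the question of what the best possible conditions could achieve, and whether an algorithm can match it.

We answer this question for values of bounded ratio and for conditions that hold with a sufficiently large constant margin. Suppose $1\le|c_e|\le\kappa$ for a constant $\kappa$. Suppose also that *some* partial assignment leaves $s$ variables undecided and remains partially optimal whenever the values are multiplied by factors in $[1,101\kappa]$. We show that the instance can then be solved exactly in time $2^{O(s)}$ times a polynomial (Prop. 3.2 and Thm. 6.2). The algorithm is given neither the assignment nor $s$, and its output is always correct. It cannot work by first fixing all stable variables, because we show that this task is NP-hard (Thm. 7.1).

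The algorithm rests on a rounding theorem for the canonical linear relaxation (Thm. 4.5). Every fractional change to a preorder can be imitated by a random integral change. The integral change alters each variable with at least proportional probability, and its expected size is larger by only a constant factor. It follows that the error of the relaxation is bounded by the instability of the instance, however far the instance is from transitive (Thm. 5.2). The method extends to partial and linear orders (Thm. 6.3), whereas the error bound fails for clustering (Example 7.4). Appendix A contains the proofs.

### 1.1 Problem statement

Let $V$ be a set of $n$ elements. Let $P_V$ and $T_V$ be the sets of ordered pairs and ordered triples of distinct elements. Define

$$L_V=\{u\in[0,1]^{P_V}\mid \forall pqr\in T_V\colon u_{pq}+u_{qr}-u_{pr}\le1\},\qquad X_V=L_V\cap\{0,1\}^{P_V}.$$

With the convention $x_{pp}=1$, the set $X_V$ consists of the preorders on $V$. Throughout, $\|\cdot\|$ is the $\ell_1$-norm, inputs are rational, and $\mathrm{poly}$ denotes a polynomial in the input size.

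**Definition 1.1.** Let $w_e(0),w_e(1)\ge0$ be *costs* for every $e\in P_V$. The *preordering problem* is to minimize

$$\psi_w(x)=\sum_{e\in P_V}\bigl(w_e(0)(1-x_e)+w_e(1)x_e\bigr)$$

over $X_V$. Its *canonical relaxation* is to minimize $\psi_w$ over $L_V$. The costs are *$\kappa$-balanced* if $1\le w_e(0)+w_e(1)\le\kappa$ for all $e$.

Minimizing $\psi_w$ is equivalent to maximizing $\sum_e c_ex_e$ for $c_e=w_e(0)-w_e(1)$. We write $k$ for the minimum of $\psi_w$ over $X_V$.

Given values $c$, we use the costs $w_e(0)=c_e^+$ and $w_e(1)=c_e^-$, the positive and negative parts. These are $\kappa$-balanced if $1\le|c_e|\le\kappa$. For transitivity editing, $\kappa=1$ and $k$ is the number of edits. Finding a median preorder of several relations (Wakabayashi, 1998) is also $1$-balanced: $w_e(0)$ is the fraction of the relations that contain $e$, and $w_e(1)=1-w_e(0)$.

**Definition 1.2.** Let $\gamma\ge1$. A *$\gamma$-perturbation* of $w$ is any $w'$ with $w\le w'\le\gamma w$ entrywise. A preorder is *$\gamma$-optimal* if it is optimal for some $\gamma$-perturbation. A pair is *$\gamma$-stable* if all $\gamma$-optimal preorders agree on it. The *instability* of the instance is

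$$t_\gamma=\max\{\|x-x'\|\mid x,x'\text{ are }\gamma\text{-optimal}\}.$$

Clearly, $t_\gamma$ is at most the number of pairs that are not $\gamma$-stable.

## 2 Related Work

Partial optimality for preordering is studied by Böcker et al. (2009), who compare bounds, and by Stein et al. (2026), who use improving maps in the sense of Shekhovtsov (2014). Stein and Andres (2024) treat linear ordering. Irmai et al. (2026) study the canonical relaxation and tighten it.

Transitivity editing can be solved in time $O(2.57^k+n^3)$ (Weller et al., 2012). Feedback arc set in tournaments can be solved in time $2^{O(\sqrt k)}\mathrm{poly}$ (Feige, 2009; Karpinski and Schudy, 2010; Fomin and Pilipczuk, 2013). Up to the constants in the exponents, we replace $k$ by a parameter that is always $O(k)$ and can vanish when $k=\Theta(n^2)$. Other ways of lowering the parameter are to subtract a packing bound (van Bevern et al., 2018) or to discount what all approximate solutions share. The latter is done for vertex deletion problems by Bumpus et al. (2022), whose aim is closest to ours.

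The condition $t_\gamma=0$ is the stability of Bilu and Linial (2012). Makarychev et al. (2014) prove that relaxations of max cut and multiway cut are integral on sufficiently stable instances. For weakly stable instances, whose perturbed optima lie near the optimum, they find a solution near the optimum. The solutions we call $\gamma$-optimal are the certified solutions of Makarychev and Makarychev (2020). Lang et al. (2019, 2021) analyze a relaxation for MAP inference on instances that are stable only in part or only approximately.

We follow Makarychev et al. (2014) in deriving integrality from rounding. Their rounding schemes bound the probability of cutting each individual edge from above. The directed flow-cut gap (Chuzhoy and Khanna, 2009) precludes such a bound with a constant factor for $L_V$. We therefore bound only the total number of changes. We know of no earlier published stability guarantee for preordering, even for $t_\gamma=0$.

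Our repair step adapts pivoting (Ailon et al., 2008), in the deterministic form of van Zuylen and Williamson (2009); see also Veldt (2022). The pivot map removes two dicuts and joins two sets, and is modeled on the join map of Stein et al. (2026). The conditionally independent resampling in the proof of Lemma 4.4 is a standard device for entropy inequalities (Zhang and Yeung, 1998).

## 3 Stability

For preorders $x$ and $y$, let $g^x_e=w_e(x_e)$ and

$$g(x,y)=\sum_{e\colon x_e\ne y_e}g^x_e .$$

Passing from $x$ to $y$ saves the cost $g(x,y)$ and incurs the cost $g(y,x)$. For $\kappa$-balanced costs,

$$\|x-y\|\le g(x,y)+g(y,x)\le\kappa\|x-y\|. \tag{1}$$

The following reformulation is standard.

**Lemma 3.1.** A preorder $x$ is $\gamma$-optimal if and only if $g(x,y)\le\gamma\,g(y,x)$ for all $y\in X_V$.

The instability is bounded in terms of the optimal cost. It is also bounded by the outcome of any robust partial optimality condition, efficiently decidable or not.

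**Proposition 3.2.** Let $w$ be $\kappa$-balanced and $\gamma'>\gamma\ge1$.

1. $t_\gamma\le2\gamma k$.
2. Let $\hat x$ be a partial assignment that, for every $\gamma'$-perturbation, extends to an optimal preorder of that perturbation. Then $t_\gamma\le|P_V\setminus\operatorname{dom}\hat x|$.

**Example 3.3.** Let $E\subseteq P_V$ have all in- and out-degrees at most $d<n/(2\gamma+2)$. Let $c=-1$ on $E$ and $c=1$ elsewhere. Let $M\neq\emptyset$ be the set of pairs absent from some preorder. For $pq\in M$ and every $v\in V$, we have $pv\in M$ or $vq\in M$. Summing over $pq\in M\cap E$ gives $n|M\cap E|\le2d|M|$, so $\gamma|M\cap E|<|M\setminus E|$. Thus only the complete relation is $\gamma$-optimal. Here $t_\gamma=0$, while $k=|E|$ can be $\Theta(n^2)$ for constant $\gamma$.

## 4 Rounding

We first describe fractional changes to a preorder. We set $z_{pp}=0$ by convention.

**Definition 4.1.** For $x\in X_V$, let $K_x$ be the set of all $z\in[0,1]^{P_V}$ such that, for all $p,q,r\in V$,

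$$\begin{aligned}
x_{pq}=1,\ x_{qr}=1&\ \Rightarrow\ z_{pr}\le z_{pq}+z_{qr}, &&\text{(K1)}\\
x_{pq}=1,\ x_{pr}=0&\ \Rightarrow\ z_{qr}\le z_{pq}+z_{pr}, &&\text{(K2)}\\
x_{qr}=1,\ x_{pr}=0&\ \Rightarrow\ z_{pq}\le z_{qr}+z_{pr}. &&\text{(K3)}
\end{aligned}$$

**Lemma 4.2.** The polytope $K_x$ is closed under entrywise maxima. For every $u\in L_V$, the vector $z=|u-x|$ lies in $K_x$. If, in addition, $w$ is $\kappa$-balanced and $\psi_w(u)\le\psi_w(x)$, then $\langle g^x,z\rangle\ge\frac12\|z\|$.

A *conflict* of $y\in\{0,1\}^{P_V}$ is a triple $pqr\in T_V$ with $y_{pq}=y_{qr}=1$ and $y_{pr}=0$. Its pairs are $pq$, $qr$ and $pr$. Conflicts can be repaired cheaply without touching any other pair.

**Lemma 4.3.** Let $y\in\{0,1\}^{P_V}$, and let $\Delta\subseteq P_V$ contain a pair of every conflict of $y$. In polynomial time, one can find a preorder $y'$ such that every pair in $F=\{e\mid y'_e\ne y_e\}$ belongs to a conflict of $y$, and $|F\setminus\Delta|\le4|F\cap\Delta|$.

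To enforce a set of changes, it therefore suffices to construct a nearby relation in which the changed pairs belong to no conflict. This is easy for deletions. Insertions are harder, because two inserted pairs can be linked by a pair of $x$ and then force a further pair that $K_x$ does not account for. The next lemma bounds the cost of resolving all such links.

**Lemma 4.4.** Let $V_1,\dots,V_4$ be finite sets, and let $E_{ij}\subseteq V_i\times V_j$ for $ij\in\{12,23,34,14\}$. Let $Q$ be the set of all $(v_1,v_2,v_3,v_4)$ with $v_iv_j\in E_{ij}$ for these four indices. Let $d_{13}$ and $d_{24}$ be the numbers of distinct pairs $v_1v_3$ and $v_2v_4$ that occur in $Q$. Then there are $F_{23}\subseteq E_{23}$ and $F_{14}\subseteq E_{14}$ with

$$|F_{23}|+|F_{14}|\le\sqrt{d_{13}\,d_{24}}$$

such that every member of $Q$ has $v_2v_3\in F_{23}$ or $v_1v_4\in F_{14}$.

**Theorem 4.5.** For every $x\in X_V$ and every $z\in K_x$, there is a random preorder $y$ such that

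$$\Pr[y_e\ne x_e]\ge\tfrac15z_e\quad\text{for all }e\in P_V,\qquad\text{and}\qquad\mathbb E\|y-x\|\le8\|z\| .$$

## 5 Proximity

In Secs. 5 and 6, the costs are $\kappa$-balanced and, unless stated otherwise,

$$\gamma=100\kappa,\qquad t=t_\gamma .$$

Constants in $O(\cdot)$ depend only on $\kappa$. For a preorder $x$, let $r(x)$ be the largest distance from $x$ to a $\gamma$-optimal preorder. Every optimal preorder $x^*$ has $r(x^*)\le t$.

By Thm. 4.5, a large fractional change with substantial savings yields a perturbation whose optimum is far away.

**Lemma 5.1.** If $x\in X_V$, $z\in K_x$ and $\langle g^x,z\rangle\ge\frac9{20}\|z\|$, then $\|z\|\le\gamma\,r(x)$.

**Theorem 5.2.** Let $w$ be $\kappa$-balanced, $\gamma=100\kappa$ and $t=t_\gamma$.

1. Every optimal solution $u$ of the canonical relaxation and every optimal preorder $x^*$ satisfy $\|u-x^*\|\le\gamma t$. In particular, the additive integrality gap is at most $\kappa\gamma t$, and $u=x^*$ if $t=0$.
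2. In polynomial time, one can compute a preorder $x^0$ with $r(x^0)\le33\gamma t$ and a number $D\le33\gamma^2t$ such that $\|u-x^0\|\le D$ for all $u\in L_V$ with $\psi_w(u)\le\psi_w(x^0)$.

This yields a guarantee for the bound-based condition of Böcker et al. (2009), when it is used with $x^0$ and the canonical relaxation.

**Corollary 5.3.** In the setting of Thm. 5.2, fix $e$ to $x^0_e$ whenever all $u\in L_V$ with $u_e=1-x^0_e$ satisfy $\psi_w(u)>\psi_w(x^0)$. This takes polynomial time, and every optimal preorder agrees with the result. There is a constant $C=C(\kappa)$ such that the rule fixes every pair on which all preorders of cost at most $k+Ct$ agree.

## 6 Algorithms

### 6.1 Locating changes

Thm. 5.2 confines the optimal preorders to a known ball of radius $O(t)$. Searching this ball naively takes time $n^{O(t)}$. To avoid this, we compute a small set of pairs that contains a constant fraction of every improvement.

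Let $\eta=1/(40\kappa)$. For a preorder $x$, let $z$ be an optimal solution of the linear program

$$\max\Bigl\{\sum_e\bigl(g^x_e-\tfrac9{20}\bigr)z_e\ \Big|\ z\in K_x\Bigr\}, \tag{2}$$

and let $Z(x)=\{e\mid z_e\ge\eta\}$.

**Lemma 6.1.** We have $|Z(x)|\le\gamma\,r(x)/\eta$. Every preorder $y$ with $\psi_w(y)\le\psi_w(x)$ differs from $x$ on at least $\eta\|x-y\|$ pairs of $Z(x)$.

### 6.2 Branching

For a preorder $x$ and a number $d\ge0$, the procedure $\mathrm{Search}(x,d)$ is as follows.

1. Record $x$. If $d<1$, return.
2. For every $F\subseteq Z(x)$ with $|F|\le d$, flip the pairs of $F$ in $x$, and grow a search tree of depth at most $d$ from the result. At a vector that has a conflict, choose one conflict and branch on which of its three pairs to flip. Preorders are leaves.
3. For every preorder $x'$ reached in Step 2, call $\mathrm{Search}(x',(1-\eta)d)$.

The algorithm calls $\mathrm{Search}(x^0,D)$ and outputs the recorded preorders of least cost.

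**Theorem 6.2.** Let $\kappa$ be constant. For every $\kappa$-balanced instance, this deterministic algorithm lists all optimal preorders in time $2^{O(t)}\mathrm{poly}$, where $t=t_{100\kappa}$. It does not need to know $t$.

### 6.3 Partial and linear orders

For partial orders, add the constraints $u_{pq}+u_{qp}\le1$ to $L_V$ and $X_V$. For linear orders, add $u_{pq}+u_{qp}=1$. In both cases, define $t_\gamma$ with respect to the restricted feasible set.

**Theorem 6.3.** Let the costs be $\kappa$-balanced for a constant $\kappa$.

1. For partial ordering with $\gamma=200\kappa$, Thm. 5.2(1) holds, and an optimal solution can be found in time $2^{O(t_\gamma)}\mathrm{poly}$.
2. For linear ordering with $\gamma=100\kappa$, Thm. 5.2(1) holds, and an optimal solution can be found in time $2^{O(\sqrt{t_\gamma})}\mathrm{poly}$.

Part 2 with $\kappa=1$ covers feedback arc set in tournaments and Kemeny aggregation of any number of linear orders.

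## 7 Limits

The running time of Thm. 6.2 cannot be obtained by efficiently fixing all stable variables and enumerating the others.

**Theorem 7.1.** Fix any integer $\gamma\ge1$. Given values in $\{-1,1\}$ and a pair $pq$, it is NP-hard to distinguish the following cases.

1. Every optimal preorder has $x_{pq}=1$.
2. Every $\gamma$-optimal preorder has $x_{pq}=0$.

Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always outputs a partial assignment that extends to an optimal preorder and fixes all $\gamma$-stable pairs.

The exponent in Thm. 6.2 has the right order.

**Proposition 7.2.** Fix any $\gamma\ge1$. Under the exponential time hypothesis, preordering with values in $\{-1,1\}$ cannot be solved in time $2^{o(t_\gamma)}\mathrm{poly}$.

Some restriction on the costs is also necessary. The *sparsity* of a digraph with source-sink pairs is the least ratio of the number of deleted arcs to the number of pairs they separate. Chuzhoy and Khanna (2009) show that it cannot be approximated within any constant factor in polynomial time unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. The next reduction follows one that Makarychev et al. (2014) give for max cut.

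**Proposition 7.3.** Fix any $\gamma\ge1$. Suppose an exact algorithm for arbitrary nonnegative costs runs in polynomial time whenever $t_\gamma=0$. Then, given $\phi>0$, sparsity at most $\phi$ can be distinguished from sparsity at least $2\gamma\phi$ in polynomial time.

Finally, Thm. 5.2 separates preordering from clustering.

**Example 7.4.** Restrict the feasible set to equivalence relations and the relaxation to symmetric vectors. Let $c=1$ on the pairs that contain a fixed element $h$, and $c=-1$ elsewhere.

In a $\gamma$-optimal clustering, clusters without $h$ are singletons. The cluster of $h$ has $m\le\gamma+1$ further elements, since removing one saves $2(m-1)$ and incurs $2$. Hence $t_\gamma\le2(\gamma+2)^2$.

Every clustering costs at least $2(n-1-m)+m(m-1)\ge2n-4$. The vector equal to $\frac12$ on the positive pairs and $0$ elsewhere is feasible for the relaxation and costs $n-1$. For constant $\gamma$, the additive gap is thus not bounded by any function of $t_\gamma$.

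## 8 Conclusion

For balanced costs, both the error of the canonical relaxation and the exponent in the time needed for exact preordering are bounded linearly by the instability of the instance. Up to a constant factor in the exponent, one algorithm matches exhaustive search after any sufficiently robust fixation of variables, although finding all such fixations is NP-hard.

The constants are large and not optimized, and we report no experiments. We leave open the smallest admissible perturbation factor. We also leave open whether all but polynomially many variables, in terms of $t$, can be fixed in polynomial time.

## A Proofs

For relations $E$ and $E'$, write $E\circ E'=\{pr\mid\exists q\colon pq\in E,\ qr\in E'\}$.

### Proof of Lemma 3.1

Under any $\gamma$-perturbation, passing from $x$ to $y$ saves at least $g(x,y)$ and incurs at most $\gamma g(y,x)$. So the inequality is necessary. If it holds for all $y$, then $x$ is optimal for the perturbation that multiplies each $w_e(1-x_e)$ by $\gamma$ and keeps each $w_e(x_e)$. ∎

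### Proof of Prop. 3.2

(1) Let $x$ be optimal for a $\gamma$-perturbation $w'$, and let $x^*$ be optimal for $w$. Then $\psi_w(x)\le\psi_{w'}(x)\le\psi_{w'}(x^*)\le\gamma k$. By (1), any two $\gamma$-optimal preorders satisfy $\|x-x'\|\le\psi_w(x)+\psi_w(x')\le2\gamma k$.

(2) Let $x$ be $\gamma$-optimal and $y\ne x$. Lemma 3.1 and (1) imply $g(y,x)>0$, so $g(x,y)<\gamma'g(y,x)$. Thus $x$ is the unique optimum when each $w_e(1-x_e)$ is multiplied by $\gamma'$. Therefore every $\gamma$-optimal preorder extends $\hat x$. ∎

### Proof of Lemma 4.2

Inequalities of the form $z_e\le z_f+z_{f'}$ are preserved by entrywise maxima.

For $z=|u-x|$, we have $u_e=1-z_e$ where $x_e=1$, and $u_e=z_e$ where $x_e=0$. The premise of each of (K1)–(K3) determines $x$ on all three pairs $pq,qr,pr$. Substituting into $u_{pq}+u_{qr}-u_{pr}\le1$ gives the conclusion. The conditions are trivial if $p,q,r$ are not distinct.

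Finally, $w_e(1-x_e)\ge1-g^x_e$ gives

$$0\le\psi_w(x)-\psi_w(u)=\sum_ez_e\bigl(g^x_e-w_e(1-x_e)\bigr)\le2\langle g^x,z\rangle-\|z\|.\qquad∎$$

### Proof of Lemma 4.3

For $v\in V$, let $A=\{p\mid y_{pv}=1\}$ and $B=\{q\mid y_{vq}=1\}$. Both sets contain $v$. Obtain $y^v$ from $y$ by overwriting the pairs in $A\times B$ with $1$, and the pairs in

$$\bigl(B\times(V\setminus B)\bigr)\cup\bigl((V\setminus A)\times A\bigr)$$

with $0$. These two sets of pairs are disjoint.

*No conflict of $y^v$ contains an overwritten pair.* Let $pqr$ be a conflict of $y^v$. As $pq$ and $qr$ are not overwritten with $0$,

$$p\in B\Rightarrow q\in B\Rightarrow r\in B,\qquad r\in A\Rightarrow q\in A\Rightarrow p\in A.$$

Hence $pr$ is not overwritten with $0$. If any of the three pairs were in $A\times B$, the same implications would give $pr\in A\times B$, contrary to $y^v_{pr}=0$. It follows that every conflict of $y^v$ is a conflict of $y$ and contains no changed pair.

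*Choice of $v$.* Let $F_v$ be the set of pairs on which $y^v$ and $y$ differ. By construction, $pq\in F_v$ if and only if one of $pvq$, $vpq$, $pqv$ is a conflict of $y$. For a three-element set $T$, let $C_T$ be the set of pairs that belong to a conflict on $T$. Then

$$\sum_v|F_v\cap\Delta|=\sum_T|C_T\cap\Delta|,\qquad\sum_v|F_v\setminus\Delta|=\sum_T|C_T\setminus\Delta|.$$

We claim that $|C_T\setminus\Delta|\le4|C_T\cap\Delta|$.

- If $C_T\cap\Delta$ is empty, then so is $C_T$.
- If $|C_T\cap\Delta|=1$, this pair lies in every conflict on $T$. A pair lies in at most two conflicts on $T$, so $|C_T|\le5$.
- If $|C_T\cap\Delta|\ge2$, the claim follows from $|C_T|\le6$.

Thus, while $y$ has a conflict, some $v$ has $F_v\ne\emptyset$ and $|F_v\setminus\Delta|\le4|F_v\cap\Delta|$. Replace $y$ by $y^v$ and repeat. No new conflict arises, so $\Delta$ still meets all conflicts, and only pairs of original conflicts change. No pair changes twice. The process therefore ends after at most $n^2$ steps, and summing the inequalities proves the lemma. ∎

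### Proof of Lemma 4.4

Form a bipartite graph with sides $E_{23}$ and $E_{14}$. For every member of $Q$, join $v_2v_3$ to $v_1v_4$. We seek a vertex cover. By Kőnig's theorem, it suffices to show that every matching of size $m\ge1$ satisfies $m^2\le d_{13}d_{24}$.

The uniform distribution on the matching is a distribution on $Q$. Its marginals on the coordinates $23$ and $14$ both have entropy $\log m$. Among all distributions on $Q$ with these two marginals, choose one of maximum entropy $H$. Write $H_J$ for the entropy of its marginal on the coordinates $J$.

Draw $(v_1,v_3)$ from its marginal. Then draw $v_2$ and $v_4$ independently from their conditional distributions given $(v_1,v_3)$. This preserves the marginals on $123$ and $134$. Each of $12,23,34,14$ is contained in one of these triples. So the new distribution is supported on $Q$ and has the prescribed marginals. Its entropy is $H_{123}+H_{134}-H_{13}$. The same construction works with $(v_2,v_4)$ in place of $(v_1,v_3)$. By maximality,

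$$H_{123}+H_{134}\le H+H_{13},\qquad H_{124}+H_{234}\le H+H_{24}.$$

Submodularity of entropy gives

$$H+H_{23}\le H_{123}+H_{234},\qquad H+H_{14}\le H_{124}+H_{134}.$$

Adding the four inequalities yields

$$2\log m=H_{23}+H_{14}\le H_{13}+H_{24}\le\log(d_{13}d_{24}).\qquad∎$$

### Proof of Thm. 4.5

Draw $\theta$ uniformly from $(0,\frac12)$. Partition $V^2$ into

$$S=\{e\mid z_e>\theta\},\qquad R=\{e\notin S\mid x_e=1\},\qquad N=\{e\notin S\mid x_e=0\}.$$

All loops $pp$ lie in $R$. We have $\mathbb E|S|\le2\|z\|$ and $\Pr[z_e>2\theta]=z_e$. We construct two relations, one for deletions and one for insertions.

*Deletions.* Let $y^-$ be the indicator of $R$. Then $\|y^--x\|\le|S|$. Suppose $x_{pr}=1$ and $z_{pr}>2\theta$. Then $y^-_{pr}=0$, and by (K1) there is no $q$ with $pq,qr\in R$. So $pr$ belongs to no conflict of $y^-$.

*Insertions.* Put each element of $V$ into $A$ or $B$, independently and with probability $\frac12$ each. Let

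$$I=\{ab\in A\times B\mid x_{ab}=0,\ z_{ab}>2\theta\}.$$

Conditions (K2) and (K3) imply

$$(R\circ I)\cap N=\emptyset,\qquad(I\circ R)\cap N=\emptyset. \tag{3}$$

Let $Q$ consist of all $(a,b,a',b')\in A\times B\times A\times B$ with

$$ab\in I,\qquad ba'\in R,\qquad a'b'\in I,\qquad ab'\in N.$$

For such a quadruple, $aa'\in I\circ R$, so $aa'\notin N$. Also $aa'\notin R$, as otherwise $ab'\in(R\circ I)\cap N$. Hence $aa'\in S$.

Likewise, $bb'\in R\circ I$, so $bb'\notin N$. Also $bb'\notin R$, as otherwise $ab'\in(I\circ R)\cap N$. Hence $bb'\in S$.

By Lemma 4.4, there are $R_0\subseteq R\cap(B\times A)$ and $N_0\subseteq N\cap(A\times B)$ such that every member of $Q$ has $ba'\in R_0$ or $ab'\in N_0$, and

$$|R_0|+|N_0|\le\tfrac12\bigl(|S\cap A^2|+|S\cap B^2|\bigr). \tag{4}$$

Let $R_1=(R\cap(B\times A))\setminus R_0$. Let $y^+$ be the indicator of the relation $Y$ given by

$$\begin{aligned}
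Y\cap A^2&=(R\cap A^2)\cup(I\circ R_1),&\quad Y\cap(A\times B)&=((A\times B)\setminus N)\cup N_0,\\
Y\cap(B\times A)&=R_1,&Y\cap B^2&=(R\cap B^2)\cup(R_1\circ I).
\end{aligned}$$

Then $I\subseteq Y$. We show that no $ab\in I$ belongs to a conflict of $y^+$. That is, we show that $bv\in Y$ implies $av\in Y$, and that $va\in Y$ implies $vb\in Y$.

- If $v\in A$ and $bv\in R_1$, then $av\in I\circ R_1$.
- If $v\in B$ and $bv\in R$, then $av\notin N$ by (3).
- If $v\in B$, $ba'\in R_1$ and $a'v\in I$, then either $av\notin N$ or $(a,b,a',v)\in Q$. In the latter case $av\in N_0$, because $ba'\notin R_0$.
- If $v\in B$ and $va\in R_1$, then $vb\in R_1\circ I$.
- If $v\in A$ and $va\in R$, then $vb\notin N$ by (3).
- If $v\in A$, $vb'\in I$ and $b'a\in R_1$, then either $vb\notin N$ or $(v,b',a,b)\in Q$. In the latter case $vb\in N_0$.

Next we bound the distance. By (3), outside $S$ the vectors $y^+$ and $x$ differ only on $R_0\cup N_0$. Given $\theta$, the right side of (4) has expectation $|S|/4$. A pair $e\in S$ is unchanged if $x_e=1$ and $e\in A\times B$, or if $x_e=0$ and $e\in B\times A$. So it changes with probability at most $\frac34$. Altogether,

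$$\mathbb E\bigl[\|y^+-x\|\bigm|\theta\bigr]\le|S|.$$

*Repair.* Independently, let $\bar y=y^-$ with probability $\frac15$ and $\bar y=y^+$ otherwise. As $x$ is transitive, $\Delta=\{e\mid\bar y_e\ne x_e\}$ meets every conflict of $\bar y$. Let $y$ and $F$ be the preorder and the set of changes from Lemma 4.3. Then

$$\|y-x\|=|\Delta|-|F\cap\Delta|+|F\setminus\Delta|\le4|\Delta|.$$

Thus $\mathbb E\|y-x\|\le4\,\mathbb E|S|\le8\|z\|$.

Pairs that belong to no conflict survive the repair. So a pair with $x_e=1$ is changed with probability at least $\frac15z_e$. A pair with $x_e=0$ is changed with probability at least $\frac45\cdot\frac14z_e=\frac15z_e$. ∎

### Proof of Lemma 5.1

Let $w'$ multiply each $w_e(x_e)$ by $\gamma$ and keep each $w_e(1-x_e)$. Then, for every preorder $y$,

$$\psi_{w'}(x)-\psi_{w'}(y)=\gamma g(x,y)-g(y,x).$$

For the random preorder of Thm. 4.5, the expectation of this difference is at least

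$$\tfrac\gamma5\langle g^x,z\rangle-8\kappa\|z\|\ge9\kappa\|z\|-8\kappa\|z\|=\kappa\|z\|.$$

The difference is largest at an optimal preorder $y^*$ for $w'$. Since $y^*$ is $\gamma$-optimal, the difference there is at most $\gamma\kappa\|x-y^*\|\le\gamma\kappa\,r(x)$. ∎

### Proof of Thm. 5.2

Lemmas 4.2 and 5.1 give, for all $x\in X_V$ and $u\in L_V$,

$$\psi_w(u)\le\psi_w(x)\ \Rightarrow\ \|u-x\|\le\gamma\,r(x). \tag{5}$$

(1) Apply (5) to $x^*$. The bound on the gap follows from $|c_e|\le\kappa$.

(2) Solve the relaxation and round each entry to a nearest integer. By Part 1, the result $y$ satisfies $\|y-x^*\|\le2\gamma t$.

Choose a maximal family of conflicts of $y$ no two of which share a pair, and let $\Delta$ be the set of their pairs. Each of these conflicts has a pair on which $y$ and $x^*$ differ, so $|\Delta|\le6\gamma t$. By maximality, $\Delta$ meets every conflict. Lemma 4.3 yields a preorder $x^0$ with $\|x^0-y\|\le5|\Delta|$. Hence $\|x^0-x^*\|\le32\gamma t$ and $r(x^0)\le33\gamma t$.

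Let

$$D=\max\{\|u-x^0\|\mid u\in L_V,\ \psi_w(u)\le\psi_w(x^0)\}.$$

This is a linear program because $x^0$ is integral. By (5), $D\le33\gamma^2t$. ∎

### Proof of Cor. 5.3

The rule solves one linear program per pair. It is valid because optimal preorders lie in $L_V$ and cost at most $\psi_w(x^0)$.

Suppose $e$ is not fixed. Then Thm. 5.2(2) and Lemma 4.2 give $z\in K_{x^0}$ with $z_e=1$ and $\|z\|\le D$. The preorder of Thm. 4.5 changes $e$ with probability at least $\frac15$. Conditioned on this event, its expected distance from $x^0$ is at most $40D$. Thus both values of $x_e$ occur in preorders at distance $O(t)$ from an optimal one. These preorders cost $k+O(t)$. ∎

### Proof of Lemma 6.1

Since $0\in K_x$, the optimum of (2) is nonnegative. Lemma 5.1 gives $\|z\|\le\gamma r(x)$, which bounds $|Z(x)|$.

Let $M=\{e\mid x_e\ne y_e\}$. By Lemma 4.2, $\max(z,\mathbf 1_M)\in K_x$ and $\sum_{e\in M}g^x_e\ge|M|/2$. Optimality of $z$ implies

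$$\sum_{e\in M}\bigl(g^x_e-\tfrac9{20}\bigr)(1-z_e)\le0.$$

Therefore

$$\kappa\sum_{e\in M}z_e\ge\sum_{e\in M}\bigl(g^x_e-\tfrac9{20}\bigr)z_e\ge\sum_{e\in M}\bigl(g^x_e-\tfrac9{20}\bigr)\ge\frac{|M|}{20}.$$

It follows that $2\eta|M|\le\sum_{e\in M}z_e\le|M\cap Z(x)|+\eta|M|$. ∎

### Proof of Thm. 6.2

*Correctness.* Let $x^*$ be optimal. By Thm. 5.2, $\|x^0-x^*\|\le D$. Consider a call $\mathrm{Search}(x,d)$ with $\|x-x^*\|\le d$. If $d<1$, then $x=x^*$ is recorded.

Otherwise, take the branch where $F$ consists of the pairs of $Z(x)$ on which $x$ and $x^*$ differ. By Lemma 6.1, flipping $F$ leaves distance at most $(1-\eta)d$ from $x^*$. Every conflict contains a pair on which the current vector differs from $x^*$, and flipping it lowers the distance by one. So some branch reaches, within $d$ steps, a preorder $x'$ with $\|x'-x^*\|\le(1-\eta)d$. By induction, $x^*$ is recorded.

*Running time.* If $t=0$, then $D=0$ and there is one call. Let $t\ge1$. At recursion depth $j$, the budget is $d_j=(1-\eta)^jD$, and a call changes at most $2d_j$ pairs before recursing. Every visited preorder therefore satisfies

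$$r(x)\le r(x^0)+2D/\eta=O(t).$$

By Lemma 6.1, there is an integer $T=O(t)$, $T\ge1$, that bounds $D$ and every $|Z(x)|$ encountered.

Let $\beta_j=(1-\eta)^j$. At depth $j$, the number of choices of $F$ is at most

$$\sum_{i\le\beta_jT}\binom Ti\le\beta_j^{-\beta_jT}(1+\beta_j)^T\le(\mathrm e/\beta_j)^{\beta_jT}.$$

Each choice leads to at most $3^{\beta_jT}$ preorders. The number of calls at any one depth is thus at most

$$\prod_{j\ge0}(3\mathrm e/\beta_j)^{\beta_jT}=\exp\Bigl(T\sum_{j\ge0}\beta_j\ln(3\mathrm e/\beta_j)\Bigr)=2^{O(t)},$$

because the series converges to a number that depends only on $\eta$. The depth is $O(\log(2+D))$, and the work within one call is $2^{O(t)}\mathrm{poly}$. ∎

### Proof of Thm. 6.3

(1) Given a preorder $y$ and a linear order $\prec$ on $V$, delete each $pq$ with $y_{pq}=y_{qp}=1$ and $q\prec p$. This replaces every cluster by a chain, so the result is a partial order. Its distance to any partial order $x$ is at most $2\|y-x\|$. Indeed, deleting $pq$ increases the distance only if $x_{pq}=1$, and then $y$ and $x$ already differ on $qp$.

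Apply this operation at the end of the proof of Thm. 4.5, with all of $A$ preceding all of $B$. Deleted pairs stay deleted, and the pairs of $I$ survive. So Thm. 4.5 holds for partial orders with $16$ in place of $8$. With $\gamma=200\kappa$, the expectation in the proof of Lemma 5.1 is at least $(18-16)\kappa\|z\|$. Hence Lemma 5.1, implication (5), Thm. 5.2(1) and Lemma 6.1 hold.

Apply the same operation to $x^0$ before computing $D$. This keeps $r(x^0)$ and $D$ of order $t$. In the search, also treat $y_{pq}=y_{qp}=1$ as a conflict, with two pairs. The proof of Thm. 6.2 then applies unchanged.

(2) For linear orders, the vectors $z=|u-x|$ are symmetric. We prove the conclusion of Thm. 4.5 for symmetric $z\in K_x$, with $y$ a linear order.

Number the elements $1,\dots,n$ in the order $x$. Take $\theta$ and $S$ as before, and let $d_p=|\{q\mid pq\in S\}|$. Draw independent uniform signs $\varepsilon_p$. Let $y$ sort the elements by $p+\varepsilon_pd_p$, breaking ties by $p$.

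Suppose $p<r$ and $z_{pr}>2\theta$. By (K1) and symmetry, every element between $p$ and $r$ contributes to $d_p$ or $d_r$. The pair itself contributes to both. Thus $d_p+d_r>r-p$, and the pair is inverted if $\varepsilon_p=1$ and $\varepsilon_r=-1$. Hence every $e$ is changed with probability at least $z_e/4$.

Charge each inversion to an endpoint $p$ with the larger value $d_p$. The other endpoint lies in direction $\varepsilon_p$ from $p$, at distance less than $2d_p$. So there are at most $2\sum_pd_p=2|S|$ inversions, and each changes two variables. Thus $\mathbb E\|y-x\|\le8\|z\|$. Implication (5) and Thm. 5.2(1) follow as before.

For the algorithm, let $u$ solve the relaxation and let $\sigma_q=\sum_{p\ne q}u_{pq}$. Let $x^0$ sort the elements by $\sigma$. Let $\pi^0$ and $\pi^*$ be the rank vectors of $x^0$ and of an optimal order $x^*$, with ranks $0,\dots,n-1$. Sorting minimizes the $\ell_1$-distance to $\sigma$ among rank vectors, so

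$$\|\pi^0-\pi^*\|\le2\|\sigma-\pi^*\|\le2\|u-x^*\|\le2\gamma t_\gamma.$$

The number of inversions between two orders is at most the $\ell_1$-distance of their rank vectors (Diaconis and Graham, 1977). Hence $r(x^0)=O(t_\gamma)$. Compute $D=O(t_\gamma)$ as in the proof of Thm. 5.2.

Call $U\subseteq V$ *admissible* if there are at most $D$ pairs in which an element outside $U$ precedes an element of $U$ in $x^0$. Every prefix of an optimal order is admissible. There are at most $(n+1)2^{O(1+\sqrt D)}$ admissible sets, and they can be enumerated with polynomial delay (Fomin and Pilipczuk, 2013, Lemmas 3 and 5).

Join admissible sets $U$ and $U\cup\{q\}$ by an arc of length $\sum_{p\in U}(w_{pq}(1)+w_{qp}(0))$. A shortest path from $\emptyset$ to $V$ gives an optimal order. ∎

### Proof of Thm. 7.1

Let $G$ be a graph whose nodes are partitioned into $m$ triangles. By the standard reduction from 3-SAT, it is NP-hard to decide whether $G$ has an independent set that meets each of these triangles. Put

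$$M=2\gamma^2+2\gamma+1,\qquad W=M(|E(G)|+m)+3.$$

*Construction.* One *copy* consists of a center $h$, disjoint sets $A$ and $B$, and some *inner* elements.

- The set $A$ contains an element $p$, a block $A_i$ of size $W$ for each node $i$, and a block $A_T$ of size $M$ for each triangle $T$ of the partition.
- The set $B$ contains an element $q$, a block $B_i$ of size $2W$ for each node $i$, and a block $B_f$ of size $M$ for each edge $f$.
- For each edge $\{i,j\}$, there are $2W$ gadgets. Each has new elements $v_1,\dots,v_5$ and arcs $v_1v_2$, $v_2v_3$, $v_2v_4$, $v_4v_5$. The elements $v_3,v_5$ are added to $A$. The other three are inner.

The *core arcs* are the gadget arcs and the pairs in $A\times\{h\}$ and $\{h\}\times B$. The *forbidden pairs* are:

- $pq$, and $A_i\times B_i$ for each node $i$;
- $(\{p\}\cup A_i\cup A_j)\times B_f$ for each edge $f=\{i,j\}$;
- $A_T\times(\{q\}\cup\bigcup_{i\in T}B_i)$ for each triangle $T$;
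- $\{v_3\}\times B_i$ and $\{v_5\}\times B_j$ for each gadget of an edge $\{i,j\}$.

The *auxiliary arcs* are all pairs from $A$ or from an inner element to $B$ that are not forbidden.

Take two copies that share $p$ and $q$ and are otherwise disjoint. Core and auxiliary arcs have value $1$. All other pairs have value $-1$. An *error* of a preorder is an absent positive pair or a present negative pair.

For a set $J$ of core arcs, let $x(J)$ be the transitive closure of $J$ together with all auxiliary arcs. Each core arc is the only positive path between its ends. A positive path of length at least two that uses an auxiliary arc runs from an inner element to the set $B$ of the same copy, so its ends form a positive pair. Consequently:

> (∗) The errors of $x(J)$ are the core arcs outside $J$ and the negative pairs joined by a path in $J$.

Let $\Gamma$ be the graph on the core arcs of one copy in which $ab$ and $bd$ are adjacent if $ad$ is negative and $ad\ne pq$. Distinct edges of $\Gamma$ correspond to distinct negative pairs. We identify each element of $A\cup B$ with its core arc at $h$. Each gadget gives a path on six nodes in $\Gamma$,

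$$v_3h,\quad v_2v_3,\quad v_1v_2,\quad v_2v_4,\quad v_4v_5,\quad v_5h .$$

Its first node is adjacent to all of $B_i$ and its last to all of $B_j$. It has no other neighbors.

*If $G$ has the desired independent set, Case 1 holds.* Let $J$ be a maximum independent set of $\Gamma$. Elements of a block have the same neighbors, so $J$ contains each block entirely or not at all.

The set $J$ contains exactly one of $A_i$ and $B_i$. It cannot contain both. If it contained neither, removing all blocks $B_f$ and adding $A_i$ would enlarge it.

Let $Y=\{i\mid B_i\subseteq J\}$. A gadget of $\{i,j\}$ contributes two nodes to $J$ if $i,j\in Y$, and three otherwise. With $e_G(Y)$ the number of edges inside $Y$,

$$|J|=W|V(G)|+6W|E(G)|+W\bigl(|Y|-2e_G(Y)\bigr)+\rho .$$

Here $0\le\rho<W$ counts the contribution of $p$, $q$ and the blocks of size $M$. Every $Y\subseteq V(G)$ is realized by an independent set of this size with $\rho=0$. So our $Y$ maximizes $|Y|-2e_G(Y)$ and is a maximum independent set of $G$. By assumption, it meets every triangle. Thus every block $A_T$ and $B_f$ has a neighbor in $J$ and is disjoint from $J$. By maximality, $J$ contains $ph$ and $hq$.

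Let $\tau$ be the number of core arcs of one copy outside $J$. Using $J$ in both copies gives, by (∗), a preorder of cost $2\tau+1$, whose only negative pair is $pq$.

Now let $x$ be any preorder with $x_{pq}=0$. In each copy, its set $J'$ of core arcs misses $ph$ or $hq$. Every core arc outside $J'$ and every edge of $\Gamma$ inside $J'$ accounts for a distinct error. Removing one end of each such edge leaves an independent set that misses $ph$ or $hq$, and hence is not maximum. Each copy therefore has at least $\tau+1$ errors, and $x$ is not optimal.

*Otherwise, Case 2 holds.* Let $x$ be $\gamma$-optimal, and let $J$ be its set of core arcs. By (∗), every error of $x(J)$ is an error of $x$. Lemma 3.1 then forces $x=x(J)$. We apply that lemma to two kinds of changes within one copy.

(a) Remove from $J$ one arc at $h$. This creates one error. For each $\Gamma$-neighbor of the arc that lies in $J$ and is incident to $h$, it removes an erroneous forbidden pair. So the arc has at most $\gamma$ such neighbors.

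(b) Let $U$ be a block of size $M$. Remove its $\Gamma$-neighbors from $J$, and add all of $U$. By (∗), the only new errors are the removed arcs. So $|U\setminus J|$ is at most $\gamma$ times the number of neighbors of $U$ in $J$.

Suppose $x_{pq}=1$. Then $ph,hq\in J$ in some copy, and we work in that copy. By (a), $J$ contains at most $\gamma$ elements of each block of size $M$. By (b), each such block has at least $(M-\gamma)/\gamma>2\gamma+1$ neighbors in $J$.

Let $Y=\{i\mid B_i\cap J\ne\emptyset\}$. Applying this bound to $A_T$ shows that $Y$ meets $T$. Applying it to $B_f$ shows that some end $i$ of $f$ has $|A_i\cap J|>\gamma$. By (a), this end is not in $Y$. So $Y$ is an independent set that meets every triangle, a contradiction.

For the last assertion, such an algorithm would fix $pq$ to $0$ in Case 2 and could not do so in Case 1. ∎

### Proof of Prop. 7.2

Under the hypothesis, max cut in loopless multigraphs with $m$ edges has no algorithm with running time $2^{o(m)}\mathrm{poly}$. This follows from sparsification (Impagliazzo et al., 2001) and the standard linear-size reduction through not-all-equal satisfiability.

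Replace each edge by two directed paths of length three, one in each direction, with new internal nodes. Give the arcs value $1$ and all other pairs value $-1$.

The underlying graph has girth at least six. So distinct directed two-arc paths have distinct negative pairs as their ends. A preorder whose set of arcs is $J$ thus has value at most $|J|$ minus the number of two-arc paths in $J$. Deleting one arc from each such path leaves a subset of a dicut. Conversely, the arcs of a dicut form a preorder. The optimal value therefore equals the maximum size of a dicut.

Fix the sides of the original nodes. Under the best placement of its internal nodes, a path contributes two arcs if it leads from the source side to the sink side, and one arc otherwise. The optimal value is thus $2m$ plus the size of a maximum cut. Finally, $k\le6m$, so $t_\gamma=O(m)$ by Prop. 3.2. ∎

### Proof of Prop. 7.3

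Let $x$ be the transitive closure of the digraph. We may assume that it contains all source-sink pairs, since otherwise the sparsity is zero. Starting from zero costs:

- add $1$ to $w_e(1-x_e)$ for every pair $e$;
- add $n^2/\phi$ to $w_e(0)$ for every arc $e$;
- add $2n^2$ to $w_e(1)$ for every source-sink pair $e$.

Suppose that deleting at most $\phi d$ arcs separates $d\ge1$ pairs. Passing from $x$ to the closure of the remaining arcs saves $2n^2d$ and incurs less than $n^2+n^2d$. So $x$ is not optimal.

Suppose instead that the sparsity is at least $2\gamma\phi$. A preorder $y\ne x$ that omits $d$ source-sink pairs omits at least $2\gamma\phi d$ arcs. Hence

$$g(y,x)\ge1+2\gamma n^2d>\gamma\,g(x,y).$$

By Lemma 3.1, $x$ is the only $\gamma$-optimal preorder, and $t_\gamma=0$.

Run the assumed algorithm for its polynomial time bound. It returns $x$ in the second case and cannot return $x$ in the first. ∎
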